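\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1~~}}{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\SU}{\mathsf{SU}(2)}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\tp}{\mathsf{T}}

\title{Strong isomorphism classes of Eisert-Wilkens-Lewenstein quantum games with $\SU$ strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our purpose is to determine exactly when two Eisert-Wilkens-Lewenstein quantum games are strongly isomorphic. We consider $n\ge2$ players with two classical strategies each, arbitrary payoffs, the strategy set $\SU$ and any entanglement parameter $\gamma\in[0,\pi/2]$. Fr\k{a}ckiewicz proved for $\gamma=\pi/2$ that isomorphic classical games give isomorphic quantum games, and that the converse fails. We show that the converse holds for every $\gamma<\pi/2$, and we find all the counterexamples for $\gamma=\pi/2$. A maximally entangled game comes from at most $2^{n-1}$ non-isomorphic classical games if $n$ is odd and from at most $3\cdot2^{n-1}$ if $n$ is even, and both bounds are attained. The isomorphism class of a quantum game also determines $\gamma$, unless the payoffs do not depend on it.
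\end{abstract}

\section{Introduction}
The Eisert-Wilkens-Lewenstein (EWL) scheme \cite{ewl}, extended to $n$ players in \cite{bh}, turns a game with two strategies per player into a game whose strategies are unitary operators. Fr\k{a}ckiewicz \cite{fr} proposed to test such schemes by asking whether they respect strong isomorphism, that is, relabeling of players and strategies. The main result of \cite{fr} says that the maximally entangled scheme with the strategy set $\SU$ passes this test. The same paper gives a pair of $2\times2$ games for which the converse implication fails. The test was also applied to the Marinatto-Weber scheme in \cite{mw}, and the papers \cite{three} and \cite{four} use it to select sets of three and four unitary strategies for $2\times2$ games.

For two maximally entangled players a wider sufficient condition is known. Landsburg's quaternionic form of the payoffs \cite{land} implies that any permutation of the four outcomes merely relabels the quantum strategies. This is spelled out by Bolonek-Laso\'n and Kosi\'nski \cite[Section IV]{bk}, who refer to Landsburg for it. For three players there is an octonionic form of the payoffs \cite{abk}. To our knowledge, however, no necessary and sufficient condition for two EWL games to be isomorphic has been given, even for two players.

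In this paper we give such a condition for the strategy set $\SU$, for every number of players and every degree of entanglement (Proposition~\ref{main}). Below maximal entanglement the quantum game determines the classical one. At maximal entanglement it does so up to an operation we call a twist, which exchanges the payoffs at certain pairs of opposite strategy profiles. There is one further family of coincidences when the number of players is even, and the known symmetry of $2\times2$ games is its first member. From this we obtain the exact maximal and generic numbers of classical games that share a quantum game (Proposition~\ref{count}).

The main work lies in proving necessity. An isomorphism consists of arbitrary bijections of $\SU$, which need not be continuous, and we make no genericity assumption on the payoffs. We show that these bijections act linearly on the part of a strategy that affects the payoffs, and then we determine the linear maps.

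\section{Preliminaries}
This section fixes the notation and collects the tools used later. Throughout, $N=\{1,\dots,n\}$ with $n\ge2$. A subset of $N$ is called even or odd according to its size.

\subsection{Strong isomorphism}
We use the same notion of isomorphism as \cite{garcia} and \cite{fr}.
\begin{definition}
Games $\Gamma=(N,(S_i),(u_i))$ and $\Gamma'=(N,(S'_i),(u'_i))$ are strongly isomorphic, written $\Gamma\cong\Gamma'$, if there are a permutation $\eta$ of $N$ and bijections $\varphi_k\colon S_k\to S'_{\eta(k)}$ such that $u'_{\eta(i)}(x')=u_i(x)$ for every player $i$ and every profile $x$, where $x'_{\eta(k)}=\varphi_k(x_k)$.
\end{definition}
A game is \emph{binary} if every player has two strategies. We label them $+1$ and $-1$, so that the game is a map $u=(u_1,\dots,u_n)\colon\{\pm1\}^n\to\R^n$. It has a unique expansion
\begin{equation}
u(x)=\sum_{S\subseteq N}\hat u(S)\chi_S(x),\qquad \chi_S(x)=\prod_{k\in S}x_k,\quad \hat u(S)\in\R^n .
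\end{equation}
We put $u^{\pm}(x)=(u(x)\pm u(-x))/2$. Thus $u^+$ collects the even sets and $u^-$ the odd ones. The \emph{flip} of $u$ by $\varepsilon\in\{\pm1\}^n$ is the game $x\mapsto u(\varepsilon x)$, where $\varepsilon x=(\varepsilon_kx_k)_{k\in N}$. Its coefficients are $\chi_S(\varepsilon)\hat u(S)$. Two binary games are strongly isomorphic exactly when they differ by a flip and a renumbering of the players.

\subsection{Eisert-Wilkens-Lewenstein scheme}
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. We identify $+1$ with $|0\rangle$ and $-1$ with $|1\rangle$. For a binary game $\Gamma$ and $\gamma\in[0,\pi/2]$ let
\begin{equation}
J=\cos\tfrac\gamma2\,\mathbf 1+\ii\sin\tfrac\gamma2\,\sigma_1^{\otimes n},\qquad |\psi\rangle=J|0\rangle^{\otimes n},\qquad H_i=J\Big(\sum_xu_i(x)|x\rangle\langle x|\Big)J^\dagger .
\end{equation}
In the EWL game $\Gamma_\gamma$, player $k$ chooses $U_k\in\SU$ and player $i$ receives
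\begin{equation}\label{payoff}
w_i(U_1,\dots,U_n)=\langle\psi|U^\dagger H_iU|\psi\rangle,\qquad U=U_1\otimes\dots\otimes U_n .
\end{equation}
The scheme of \cite{fr} is the maximally entangled case $\gamma=\pi/2$. In the \emph{mixed extension} of $\Gamma_\gamma$ the players choose Borel probability measures on $\SU$ and receive expected payoffs. Every value of $w=(w_1,\dots,w_n)$ is a convex combination of values of $u$, and every value of $u$ is reached with the strategies $\mathbf 1$ and $\ii\sigma_1$. Hence
\begin{equation}\label{max}
\max\,\mu\cdot w=\max\,\mu\cdot u\qquad\text{for all }\mu\in\R^n .
\end{equation}

We now express the payoffs through rotations. The formula $U^\dagger\sigma_aU=\sum_bR(U)_{ab}\sigma_b$ defines the usual homomorphism $R$ of $\SU$ onto $\SO$. For a mixed strategy, which we also denote by $U$, let $R(U)$ be the expected matrix. By the Schur orthogonality relations, the constant $1$ and the nine entries are linearly independent functions on $\SO$.

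Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and put $\Pi=\operatorname{span}(e_1,e_2)$ and $v_{\pm1}=e_1\pm\ii e_2$. The inner product $\langle\cdot,\cdot\rangle$ of real tensors is extended \emph{bilinearly} to complex ones. For odd $S$, let $t_S$ be $(-1)^{(|S|-1)/2}$ times the product tensor with $e_2$ in the factors from $S$ and $e_1$ in the others. Write $s=\sin\gamma$ and $c=\cos\gamma$, and let $c_S=1$ for even $S$ and $c_S=c$ for odd $S$. Define
\begin{gather}
g=\sum_{S\text{ odd}}\hat u(S)\,t_S,\qquad h=c_N\hat u(N)\,e_3^{\otimes n}+s\,g,\label{h}\\
\rho=c_Ne_3^{\otimes n}+s\sum_{S\text{ odd}}t_S=c_Ne_3^{\otimes n}+\frac{s}{2\ii}\left(v_{1}^{\otimes n}-v_{-1}^{\otimes n}\right).\label{rho}
\end{gather}
Here $g=(g_i)$ and $h=(h_i)$ are $n$-tuples of tensors, and operations on them are performed componentwise.

\begin{lemma}\label{formula}
For pure or mixed strategies, with $R_k=R(U_k)$,
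\begin{equation}\label{w}
w=\sum_{S\ne N}c_S^2\,\hat u(S)\prod_{k\in S}(R_k)_{33}+\big\langle h,(R_1\otimes\dots\otimes R_n)\rho\big\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_S$ act as $\sigma_3$ on the qubits from $S$ and as the identity on the others. Then $H_i=\sum_S\hat u_i(S)JZ_SJ^\dagger$. For even $S$ the operator $Z_S$ commutes with $J$. For odd $S$ we have $JZ_SJ^\dagger=J^2Z_S=cZ_S+\ii s\,\sigma_1^{\otimes n}Z_S$. Since $\sigma_1\sigma_3=-\ii\sigma_2$, it follows that
\begin{equation}\label{H}
H_i=\sum_{S\ne N}c_S\hat u_i(S)Z_S+\sum_{a\in\{1,2,3\}^n}(h_i)_a\,\sigma_{a_1}\otimes\dots\otimes\sigma_{a_n}.
\end{equation}
Next, $|\psi\rangle=\cos\frac\gamma2|0\dots0\rangle+\ii\sin\frac\gamma2|1\dots1\rangle$. In this state a product of Pauli matrices on a set $S\ne N$ of qubits has expectation $c_S$ if all of them are $\sigma_3$, and $0$ otherwise. The expectation of $\sigma_{b_1}\otimes\dots\otimes\sigma_{b_n}$ is $\rho_b$. Substituting (\ref{H}) into (\ref{payoff}) gives (\ref{w}) for pure strategies. The formula is affine in each $R_k$, so it extends to mixed ones.
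\end{proof}

\subsection{Two facts from linear algebra}
For coordinate subspaces $P,Q\subseteq\R^3$, let $R[P,Q]$ be the block of a $3\times3$ matrix $R$ with rows from $P$ and columns from $Q$. When convenient we pad it with zeros. The space of such blocks is spanned by the matrices $ab^\tp$ with $a\in P$, $b\in Q$. Let $\mathcal K(P,Q)$ be the convex hull of $\{R[P,Q]\colon R\in\SO\}$.

The next lemma is essentially known. Its case $\dim P=2$ describes the isometries of the operator norm (see \cite{lt}), and the last step of its proof is the classical argument on rank-one preservers (see \cite{mm}). We include a proof that covers all the cases we need.

\begin{lemma}\label{preserver}
Let $1\le\dim P\le\dim Q$ and $1\le\dim P'\le\dim Q'$. Let $L$ be a linear bijection between the corresponding spaces of blocks that maps $\mathcal K(P,Q)$ onto $\mathcal K(P',Q')$. Then $\dim P=\dim P'$, $\dim Q=\dim Q'$, and $L$ is of one of two types:
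\begin{itemize}
\item direct: $L(ab^\tp)=(Aa)(Bb)^\tp$ for linear isometries $A\colon P\to P'$ and $B\colon Q\to Q'$;
\item transposed: $\dim P=\dim Q\ge2$ and $L(ab^\tp)=(Bb)(Aa)^\tp$ for linear isometries $A\colon P\to Q'$ and $B\colon Q\to P'$.
\end{itemize}
In particular, $L$ preserves the inner product $\langle X,Y\rangle=\operatorname{tr}X^\tp Y$.
\end{lemma}
\begin{proof}
Let $p=\dim P$ and $q=\dim Q$. For $1\le p\le q\le3$ the product $pq$ determines $(p,q)$, so the dimensions agree. If $p=1$, both bodies are Euclidean unit balls, so $L$ is an isometry and is direct.

Let $p\ge2$. We claim that the centroids of the $(q-1)$-dimensional exposed faces of $\mathcal K(P,Q)$ are exactly the matrices $ab^\tp$ with $|a|=|b|=1$.

If $p=2$, the blocks of rotations are contractions and include all matrices with orthonormal rows. Thus $\mathcal K(P,Q)$ is the unit ball of the operator norm. By the singular value decomposition, a functional $\langle Y,\cdot\rangle$ with $Y$ of rank two has a single maximizer on it. For $Y=ab^\tp$ the maximizers are $ab^\tp+\tilde az^\tp$, where $\tilde a\perp a$ is a fixed unit vector, $z\perp b$ and $|z|\le1$. This is a $(q-1)$-dimensional ball with center $ab^\tp$.

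If $p=3$, view $U\in\SU$ as a unit quaternion $\xi\in\R^4$. The map $\xi\xi^\tp\mapsto R(U)$ extends to an affine isomorphism from the real positive semidefinite $4\times4$ matrices of trace one onto the convex hull of $\SO$ \cite[Proposition 4.1]{sss}. The proper faces are therefore exposed, correspond to the subspaces of $\R^4$ of dimension $1,2,3$, and have dimension $0,2,5$. So the two-dimensional faces come from the great circles of $\SU$, which are the cosets of one-parameter subgroups. Their images are the circles $\{R\in\SO\colon Rb=a\}$, with centers $ab^\tp$. This proves the claim.

Thus $L$ maps the rank-one matrices onto the rank-one matrices and preserves their norms. The maximal subspaces of matrices of rank at most one form two families, $\{ab^\tp\colon b\in Q\}$ and $\{ab^\tp\colon a\in P\}$. Two distinct such subspaces meet nontrivially exactly when they belong to different families. Hence $L$ preserves the families or exchanges them. An exchange requires $p=q$, and composing with transposition reduces it to the first case. In that case $L(e_je_l^\tp)=\lambda_{jl}a_jb_l^\tp$ for some bases $(a_j)$ of $P'$ and $(b_l)$ of $Q'$. The image of the all-ones block has rank one, so $(\lambda_{jl})$ has rank one. Therefore $L(ab^\tp)=(Aa)(Bb)^\tp$ with linear $A$ and $B$. As $|Aa||Bb|=|a||b|$, they can be rescaled to isometries.
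\end{proof}

\begin{lemma}\label{product}
Let $m\ge2$ and let $V_1,\dots,V_r$ be subspaces of $\mathbb C^3$ whose sum is direct. A nonzero product tensor in $V_1^{\otimes m}\oplus\dots\oplus V_r^{\otimes m}$ lies in one of the summands.
\end{lemma}
\begin{proof}
Regard the tensor as a matrix whose rows correspond to the first factor. In bases adapted to the $V_j$ this matrix is block diagonal. It has rank one, so only one block is nonzero.
\end{proof}

\section{Strong isomorphism classes of Eisert-Wilkens-Lewenstein quantum games}
We start with a three-player example that shows how maximal entanglement loses information about the classical game.

\begin{example}\label{pd}\upshape
Consider the following Prisoner's Dilemma $\Gamma$, in which player 1 chooses the row, player 2 the column and player 3 the matrix:
\[
C\;\bordermatrix{&C&D\cr C&(3,3,3)&(2,5,2)\cr D&(5,2,2)&(4,4,0)}\qquad
D\;\bordermatrix{&C&D\cr C&(2,2,5)&(0,4,4)\cr D&(4,0,4)&(1,1,1)}.
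\]
Wherever players 1 and 2 disagree, let us exchange the payoff vector with the one at the opposite profile. We obtain the game $\Gamma'$:
\[
C\;\bordermatrix{&C&D\cr C&(3,3,3)&(4,0,4)\cr D&(0,4,4)&(4,4,0)}\qquad
D\;\bordermatrix{&C&D\cr C&(2,2,5)&(5,2,2)\cr D&(2,5,2)&(1,1,1)}.
\]
The only Nash equilibrium of $\Gamma$ pays $(1,1,1)$, whereas $(C,C,D)$ is an equilibrium of $\Gamma'$ and pays $(2,2,5)$. So the games are not isomorphic. Proposition~\ref{main} will show that $\Gamma_\gamma\cong\Gamma'_\gamma$ for $\gamma=\pi/2$ and for no other $\gamma$.
\end{example}

The general form of this operation is as follows.
\begin{definition}
Let $\Gamma$ be a binary game and let $\theta\in\R^n$ be such that $\theta\cdot x$ is an integer whenever $u(x)\ne u(-x)$. The twist of $\Gamma$ by $\theta$ is the game that pays $u(-x)$ at $x$ if $\theta\cdot x$ is an odd integer, and $u(x)$ otherwise.
\end{definition}
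Equivalently, a twist keeps $u^+$ and multiplies $u^-(x)$ by $\ee^{\ii\pi\theta\cdot x}$. Hence being a twist of one another is an equivalence relation, and a flip of a twist is a twist of the flip.

Some twists exist for every game. Given an even set $T$, let $\theta_k=\frac12$ on one half of $T$, $\theta_k=-\frac12$ on the other half, and $\theta_k=0$ outside $T$. Then $\ee^{\ii\pi\theta\cdot x}=\chi_T(x)$, and the twist is
\begin{equation}\label{uT}
u^T(x)=u(\chi_T(x)\,x),\qquad\text{with }\ \widehat{u^T}(S)=\hat u(S\triangle T)\ \text{ for odd }S.
\end{equation}
Both Example~\ref{pd} and the $2\times2$ counterexample in \cite{fr} have $T=\{1,2\}$.

\begin{definition}
Let $n$ be even. A parity game is a binary game of the form
\begin{equation}\label{parity}
u(x)=a_0+a_1\,x_1+a_2\,x_2\cdots x_n+a_3\,x_1x_2\cdots x_n,\qquad a_0,a_1,a_2,a_3\in\R^n .
\end{equation}
Its outcomes are the four vectors $a_0+ya_1+za_2+yza_3$ with $y,z=\pm1$, counted with multiplicity and without order.
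\end{definition}
A parity game is thus a $2\times2$ table in which $x_1$ selects the row and $x_2\cdots x_n$ selects the column. Every $2\times2$ game is a parity game. We can now state our main result.

\begin{proposition}\label{main}
Let $\Gamma$ and $\Gamma'$ be binary games with $n\ge2$ players, let $\gamma,\gamma'\in[0,\pi/2]$, and let $\Gamma_\gamma$ and $\Gamma'_{\gamma'}$ be the EWL games with strategy sets $\SU$.
\begin{enumerate}
\item If $\gamma=\gamma'<\pi/2$, then $\Gamma_\gamma\cong\Gamma'_{\gamma'}$ if and only if $\Gamma\cong\Gamma'$.
\item If $\gamma=\gamma'=\pi/2$, then $\Gamma_\gamma\cong\Gamma'_{\gamma'}$ if and only if there is a game $\Gamma''\cong\Gamma'$ such that
\begin{itemize}
\item[(a)] $\Gamma''$ is a twist of $\Gamma$, or
\item[(b)] $n$ is even, and $\Gamma$ and $\Gamma''$ are twists of two parity games with the same outcomes.
\end{itemize}
\item If $\gamma\ne\gamma'$, then $\Gamma_\gamma\cong\Gamma'_{\gamma'}$ if and only if $\Gamma\cong\Gamma'$ and $\hat u(S)=0$ for all odd $S$ and for $S=N$.
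\end{enumerate}
The same conditions characterize strong isomorphism of the mixed extensions of $\Gamma_\gamma$ and $\Gamma'_{\gamma'}$.
\end{proposition}

The proof rests on three lemmas. The first one provides the isomorphisms.

\begin{lemma}\label{suff}
The conditions in Proposition~\ref{main} are sufficient, both for the games and for their mixed extensions.
\end{lemma}
\begin{proof}
Suppose that $\gamma=\gamma'$ and $H'_i=VH_iV^\dagger$ for all $i$, where $V=\bigotimes_kV_k$ with $V_k\in\SU$. By (\ref{payoff}), the maps $U_k\mapsto V_kU_k$ form an isomorphism. They are homeomorphisms, so they also give an isomorphism of the mixed extensions.

A flip by $\varepsilon$ is obtained with $V_k=\ii\sigma_1$ for $\varepsilon_k=-1$ and $V_k=\mathbf 1$ otherwise, since then $V$ commutes with $J$. Renumbering the players of $\Gamma$ renumbers those of $\Gamma_\gamma$, since permutations of the qubits commute with $J$ and fix $|\psi\rangle$. Thus $\Gamma\cong\Gamma'$ implies $\Gamma_\gamma\cong\Gamma'_\gamma$. This is the argument of \cite{fr}, which works for any $\gamma$. Under the condition in part 3, formula (\ref{w}) does not depend on $\gamma$. This settles parts 1 and 3.

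Let $\gamma=\pi/2$. Then $J^2=\ii\sigma_1^{\otimes n}$, and the computation in Lemma~\ref{formula} gives
\[
H_i=\sum_x\Big(u_i^+(x)\,|x\rangle\langle x|+\ii u_i^-(x)\,|{-x}\rangle\langle x|\Big).
\]
Conjugation by $V=\bigotimes_k\exp(-\ii\pi\theta_k\sigma_3/2)$ fixes $|x\rangle\langle x|$ and multiplies $|{-x}\rangle\langle x|$ by $\ee^{\ii\pi\theta\cdot x}$. So it realizes the twist by $\theta$.

For a parity game, (\ref{H}) reads $(H_i)_{i\in N}=a_0\mathbf 1+a_1O_1+a_2O_2+a_3O_3$, where
\[
O_1=\sigma_2\otimes\sigma_1^{\otimes(n-1)},\qquad O_2=\big((-1)^{n/2-1}\sigma_1\big)\otimes\sigma_2^{\otimes(n-1)},\qquad O_3=\sigma_3^{\otimes n}.
\]
On each qubit the factors of $O_1,O_2,O_3$ correspond to three orthonormal vectors of $\R^3$. The half-turn that exchanges two of these vectors reverses the third. Applied on every qubit, it exchanges two of the $O_j$ and multiplies the third by $(-1)^n=1$. So all permutations of $a_1,a_2,a_3$ can be realized. Flips of players 1 and 2 change the signs of any two of them. Together these operations induce all 24 permutations of the vertices $(y,z,yz)$ of a regular tetrahedron, and hence all rearrangements of the outcomes.
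\end{proof}

From now on, primed symbols refer to the second game. The next lemma lets us recognize a twist from the tensors $g$ and $g'$.

\begin{lemma}\label{twist}
Let $C_1,\dots,C_n$ be orthogonal maps of $\Pi$ and let $\tau=(\det C_k)_{k\in N}$. If $g'=(\bigotimes_kC_k)g$ and $(u')^+(\tau x)=u^+(x)$ for all $x$, then $x\mapsto u'(\tau x)$ is a twist of $\Gamma$.
\end{lemma}
\begin{proof}
We have $\langle t_S,\bigotimes_kv_{x_k}\rangle=\ii\chi_S(x)$, so $\langle g,\bigotimes_kv_{x_k}\rangle=\ii u^-(x)$. Each $C_k$ is a rotation or a reflection, so there is $\theta_k\in\R$ with $C_kv_y=\ee^{-\ii\pi\theta_ky}v_{\tau_ky}$ for $y=\pm1$. Hence
\[
\ii u^-(x)=\Big\langle g',\bigotimes\nolimits_kC_kv_{x_k}\Big\rangle=\ee^{-\ii\pi\theta\cdot x}\,\ii\,(u')^-(\tau x).
\]
Both games have real payoffs, so $\theta\cdot x$ is an integer whenever $u^-(x)\ne0$.
\end{proof}

We turn to the structure of an arbitrary isomorphism. Call player $k$ \emph{marked} if $c_S\hat u(S)\ne0$ for some $S\ne N$ containing $k$. Let $P_k$ be the span of those $e_j$ that occur as the $k$-th factor of a basis tensor with a nonzero coefficient in $h$. Define $Q$ in the same way from $\rho$. It does not depend on $k$: it contains $\Pi$ if and only if $s\ne0$, and it contains $e_3$ if and only if $c_N\ne0$. By (\ref{h}) and (\ref{rho}) we have $P_k\subseteq Q$. Finally, put $E=e_3e_3^\tp$.

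\begin{lemma}\label{rigid}
Let $(\varphi_k)_{k\in N}$ be a strong isomorphism with $\eta=\mathrm{id}$ from $\Gamma_\gamma$ to $\Gamma'_{\gamma'}$, or between their mixed extensions. Write $R_k=R(U_k)$ and $R'_k=R(\varphi_k(U_k))$.
\begin{itemize}
\item[(i)] The two games have the same marked players. For each of them there is a sign $\varepsilon_k$ such that $(R'_k)_{33}=\varepsilon_k(R_k)_{33}$ for all $U_k$. With arbitrary signs $\varepsilon_k$ for the other players,
\begin{equation}\label{low}
(c'_S)^2\,\hat u'(S)=\chi_S(\varepsilon)\,c_S^2\,\hat u(S)\qquad\text{for all }S\ne N .
\end{equation}
Moreover, $h=0$ if and only if $h'=0$.
\end{itemize}
If $h\ne0$, then the following also hold.
\begin{itemize}
\item[(ii)] There are maps $L_k$ as in Lemma~\ref{preserver}, with isometries $A_k$ and $B_k$, such that $R'_k[P'_k,Q']=L_k(R_k[P_k,Q])$ for all $U_k$. For all blocks $X_k$ with rows from $P_k$ and columns from $Q$,
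\begin{equation}\label{top}
\Big\langle h',\big(\bigotimes\nolimits_kL_kX_k\big)\rho'\Big\rangle=\Big\langle h,\big(\bigotimes\nolimits_kX_k\big)\rho\Big\rangle .
\end{equation}
\item[(iii)] If $k$ is marked and $e_3\in P_k$, then $L_kE=\varepsilon_kE$.
\item[(iv)] All the $L_k$ are of the same type. With $A=\bigotimes_kA_k$ and $B=\bigotimes_kB_k$ we have, for some nonzero $\kappa\in\R$ or $\lambda\in\R^n$,
\begin{align}
\rho'&=\kappa B\rho,& h'&=\kappa^{-1}Ah&&\text{in the direct case},\label{direct}\\
Ah&=\lambda\rho',& h'&=\lambda B\rho&&\text{in the transposed case}.\label{transposed}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
Let $W_k$ be the span of the constant $1$ and of all sections $U_k\mapsto w_i(U_k,U_{-k})$, where $i$ and $U_{-k}$ vary. Expand (\ref{w}) in the products $\prod_{j\ne k}m_j$, where $m_j$ is $1$ or an entry of $R_j$. These products are linearly independent, so their coefficients span the same space as the sections. Up to additive constants, the coefficients are
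\begin{itemize}
\item $c_S^2\hat u_i(S)(R_k)_{33}$, where $k\in S\ne N$;
\item $a^\tp R_kb$, where $a$ and $b$ are obtained from $h_i$ and $\rho$, respectively, by contracting all factors except the $k$-th with basis vectors, chosen independently for $a$ and for $b$.
\end{itemize}
Any two of the tensors $e_3^{\otimes n}$, $t_S$ differ in at least two factors, so each such $a$ or $b$ is a multiple of a basis vector. Therefore $W_k$ has a basis consisting of $1$, the entries of $R_k[P_k,Q]$ and, if $k$ is marked, the entry $(R_k)_{33}$. Let $\pi_k(R_k)$ be the vector of these entries, each listed once.

Since all $\varphi_j$ are bijections, composition with $\varphi_k$ is a linear bijection from $W'_k$ onto $W_k$. Hence
\[
\pi'_k(R'_k)=\Lambda_k\pi_k(R_k)+z_k
\]
with an invertible matrix $\Lambda_k$ and a constant vector $z_k$. This affine map takes the convex hull of $\pi_k(\SO)$ onto that of $\pi'_k(\SO)$, so it takes centroid to centroid. Both hulls are invariant under the sign changes induced by left multiplication with the four diagonal matrices in $\SO$. These four matrices sum to zero, so both centroids are $0$. Thus $z_k=0$.

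It follows that the term of $w'$ in (\ref{w}) indexed by $S$, the last term being indexed by $N$, is a multilinear function of $(R_k)_{k\in S}$. By linear independence of the products of entries, it equals the corresponding term of $w$.

For $S\ne N$ this says that
\[
(c'_S)^2\hat u'(S)\prod_{k\in S}(R'_k)_{33}=c_S^2\hat u(S)\prod_{k\in S}(R_k)_{33}.
\]
So the two coefficients vanish together. If they do not vanish, varying one strategy shows that $(R'_k)_{33}$ is a constant multiple of $(R_k)_{33}$ for $k\in S$. Both functions have range $[-1,1]$, so the constant is a sign. This gives (\ref{low}). The last term of (\ref{w}) vanishes identically exactly when $h=0$, because $\rho\ne0$ and $\SO$ spans all $3\times3$ matrices. This proves (i).

Let $h\ne0$. The argument of the first two paragraphs, applied to the last terms alone, gives linear bijections $L_k$ with $R'_k[P'_k,Q']=L_k(R_k[P_k,Q])$. They map $\mathcal K(P_k,Q)$ onto $\mathcal K(P'_k,Q')$, so Lemma~\ref{preserver} applies. Equation (\ref{top}) holds for blocks of rotations, and hence for all blocks by multilinearity. This proves (ii).

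In (iii) we have $e_3\in P_k\subseteq Q$. As $L_k$ preserves the inner product, $\varepsilon_k\langle E,R'_k\rangle=\langle E,R_k\rangle=\langle L_kE,R'_k\rangle$. The matrices $R'_k$ span all $3\times3$ matrices, so $L_kE=\varepsilon_kE$.

For (iv), let $T$ be the set of $k$ for which $L_k$ is transposed, and put $X_k=a_kb_k^\tp$ in (\ref{top}). The $i$-th component of the right-hand side is $\langle h_i,\bigotimes a_k\rangle\langle\rho,\bigotimes b_k\rangle$. Fix $i$ and $(a_k)$ so that the first factor is nonzero. The left-hand side is then a function of $(b_k)_{k\in T}$ times a function of $(b_k)_{k\notin T}$. Suppose that $\emptyset\ne T\ne N$. Then $\rho$ has rank one as a matrix with rows indexed by the factors from $T$. But $T\ne\emptyset$ implies $\dim Q\ge2$, so $s\ne0$, and by (\ref{rho}) this rank is at least two. Hence $T=\emptyset$ or $T=N$. Now (\ref{top}) says that $h_i\otimes\rho$ equals $A^{-1}h'_i\otimes B^{-1}\rho'$ in the first case and $A^{-1}\rho'\otimes B^{-1}h'_i$ in the second, for every $i$. This gives (\ref{direct}) and (\ref{transposed}).
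\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
By Lemma~\ref{suff} only necessity remains. Suppose that the quantum games, or their mixed extensions, are isomorphic. After renumbering the players of $\Gamma'$ we may assume $\eta=\mathrm{id}$, so Lemma~\ref{rigid} applies. If $\gamma=\gamma'$ and $h\ne0$, then $\rho'=\rho$, and so $|\kappa|=1$ in (\ref{direct}). For both types we then have
\begin{equation}\label{hC}
h'=\pm\big(\bigotimes\nolimits_kC_k\big)h,\qquad\text{where } C_k=A_k\ \text{(direct)}\ \text{ or }\ C_k=B_kA_k\ \text{(transposed)}.
\end{equation}

\medskip\noindent\textbf{Part 1.} Here all $c_S$ are positive, so $\hat u'(S)=\chi_S(\varepsilon)\hat u(S)$ for $S\ne N$ by (\ref{low}). It suffices to obtain the same equality for $S=N$. If $h=0$, both sides vanish. Otherwise (\ref{hC}) gives $\langle h'_i,h'_j\rangle=\langle h_i,h_j\rangle$ for all $i,j$. For either parity of $n$,
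\[
\langle h_i,h_j\rangle=\hat u_i(N)\hat u_j(N)+s^2\sum_{S\text{ odd},\,S\ne N}\hat u_i(S)\hat u_j(S).
\]
The last sum is the same in both games, so $\hat u'(N)=\pm\hat u(N)$. We are done if $\hat u(N)=0$. We are also done if some player is unmarked, because that player's sign is at our disposal. In the remaining case every $k$ is marked and $e_3\in P_k$, so $L_kE=\varepsilon_kE$. Putting $X_k=E$ in (\ref{top}) gives $\chi_N(\varepsilon)c_N^2\hat u'(N)=c_N^2\hat u(N)$, as required.

\medskip\noindent\textbf{Part 2.} We show that $\Gamma'$ is a flip of a twist of $\Gamma$, or that $\Gamma$ and $\Gamma'$ are twists of parity games with the same outcomes. If $h=0$, then in both games the coefficients of the odd sets and of $N$ vanish, and $\Gamma'$ is a flip of $\Gamma$ by (\ref{low}). So let $h\ne0$. Write
\[
h=d\,e_3^{\otimes n}+g,
\]
where $d=\hat u(N)$ for even $n$ and $d=0$ for odd $n$. Our claim is symmetric in the two games, so we may assume that $d\ne0$ or $d=d'=0$. Call an isometry \emph{split} if it maps the vectors of $\Pi$ in its domain into $\Pi$, and maps $e_3$, if it is in the domain, to $\pm e_3$. In Steps 1--3 we assume $n\ge3$.

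\smallskip\noindent\emph{Step 1: the form of $A_k$ and $B_k$.} By (\ref{rho}), the contractions of $\rho$ in one factor form the complex space $F$ spanned by $v_1^{\otimes(n-1)}$, $v_{-1}^{\otimes(n-1)}$ and, for even $n$, $e_3^{\otimes(n-1)}$. By Lemma~\ref{product}, every product tensor in $F$ is a multiple of one of these.

Consider the transposed case. If $n$ is odd, all the spaces involved equal $\Pi$, so all $A_k$ and $B_k$ are split. If $n$ is even, they all equal $\R^3$, so $d\ne0$ and $d'\ne0$. Contracting $Ah=\lambda\rho$ with $A_je_3$ in factor $j$ shows that $\bigotimes_{k\ne j}A_ke_3\in F$. Its factors are real and $j$ is arbitrary, so $A_ke_3=\pm e_3$ for all $k$. The same argument applies to $B^{-1}h'=\lambda\rho$. Again all $A_k$ and $B_k$ are split. In the transposed case we put $\delta=1$.

Consider the direct case. From $B\rho=\pm\rho$ we get $\bigotimes_{k\ne j}B_kv_1\in F$ for every $j$. Since $\langle B_kv_1,B_kv_1\rangle=0$, no $B_kv_1$ is a multiple of $e_3$. As $n\ge3$, any two indices differ from some $j$, so there is one sign $\delta$ with $B_kv_1\in\mathbb Cv_\delta$ for all $k$. Thus every $B_k$ is split and $\det(B_k|_\Pi)=\delta$. (This is the counterpart for $\rho$ of the known description of the local stabilizer of the GHZ state; see \cite{clw}.)

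If $d=d'=0$, then $P_k,P'_k\subseteq\Pi$ and the $A_k$ are split as well. If $d\ne0$, contracting $h'=\pm Ah$ with $A_je_3$ in factor $j$ shows that $\bigotimes_{k\ne j}A_ke_3$ lies in $\R e_3^{\otimes(n-1)}\oplus\Pi^{\otimes(n-1)}$. Applying Lemma~\ref{product} for every $j$, we see that either all $A_k$ are split, or
\begin{equation}\label{exc}
d\ne0\quad\text{and}\quad A_ke_3\in\Pi\ \text{ for all }k .
\end{equation}

\smallskip\noindent\emph{Step 2: all $A_k$ and $B_k$ are split.} Call $k$ \emph{relevant} if $k$ is marked or $d\ne0$. For relevant $k$ there is a sign $\varepsilon_k$ with $(R'_k)_{33}=\varepsilon_k(R_k)_{33}$ for all $U_k$. For marked $k$ this is Lemma~\ref{rigid}(i). For $d\ne0$ it holds because the isometry $L_k$ maps $E$ to $\pm E$, and then (\ref{top}) with $X_k=E$ also gives $d'=\chi_N(\varepsilon)d$. Together with (\ref{low}), this shows that
\begin{equation}\label{even}
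(u')^+(\varepsilon x)=u^+(x)\qquad\text{for all }x,
\end{equation}
whatever signs are given to the irrelevant players.

We next arrange that each $C_k$ in (\ref{hC}) is defined on all of $\Pi$ and that
\begin{equation}\label{det}
\det(C_k|_\Pi)=\delta\varepsilon_k .
\end{equation}
If $\Pi\not\subseteq P_k$, then $C_k|_{P_k\cap\Pi}$ extends to an orthogonal map of $\Pi$ with either determinant, and we choose the extension satisfying (\ref{det}). If $\Pi\subseteq P_k$ and $k$ is irrelevant, we define $\varepsilon_k$ by (\ref{det}).

Let $\Pi\subseteq P_k$ with $k$ relevant, and take $U_k=\mathbf 1$. By Lemma~\ref{rigid}(ii), the block $G=R'_k[\Pi,\Pi]$ is $(A_k|_\Pi)(B_k|_\Pi)^\tp$ or its transpose. So $G$ is orthogonal and $\det G=\delta\det(C_k|_\Pi)$. A rotation with this block has $(3,3)$ entry $\det G$. The same is true of an average of rotations, since $G$ is an extreme point of the set of contractions. Hence $\varepsilon_k=(R'_k)_{33}=\det G$, which is (\ref{det}).

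By (\ref{hC}) we have $g'=\pm(\bigotimes_kC_k|_\Pi)g$. The sign can be absorbed into $C_1|_\Pi$ without changing its determinant. Since $(u')^+$ is an even function, (\ref{even}) also holds with $\delta\varepsilon$ in place of $\varepsilon$. By Lemma~\ref{twist}, $\Gamma'$ is a flip of a twist of $\Gamma$.

\smallskip\noindent\emph{Step 3: case (\ref{exc}).} Here $n$ is even, and by Lemma~\ref{rigid}(iii) no player is marked. So $u^+=a_0+d\chi_N$ and $(u')^+=a_0+d'\chi_N$, with the same $a_0$ by (\ref{low}). Extend each $A_k$ to an orthogonal map of $\R^3$ and put $p_k=A_k^{-1}e_3$. Then $\langle p_k,e_3\rangle=\langle e_3,A_ke_3\rangle=0$, so we can complete $p_k$ to an orthonormal basis $p_k,q_k$ of $\Pi$.

Expand $h$ in the product basis built from $e_3,p_k,q_k$. A basis tensor that occurs has $e_3$ in all factors or in none. Since $Ah=\pm h'$ has the same property, it also has $p_k$ in all factors or in none. Thus, for some $b,\tilde b\in\R^n$,
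\[
g=b\bigotimes\nolimits_kp_k+\tilde b\bigotimes\nolimits_kq_k,\qquad d'=\pm b,\qquad g'=\pm\Big(d\bigotimes\nolimits_kA_ke_3+\tilde b\bigotimes\nolimits_kA_kq_k\Big).
\]
The rotations of $\Pi$ that take $p_1$ to $e_2$ and $p_k$ to $e_1$ for $k\ge2$ take $g$ to $b\,t_{\{1\}}\pm\tilde b\,t_{N\setminus\{1\}}$. By Lemma~\ref{twist}, $\Gamma$ is a twist of the parity game with $(a_1,a_2,a_3)=(b,\pm\tilde b,d)$. The vectors $A_ke_3,A_kq_k$ also form an orthonormal basis of $\Pi$. In the same way, $\Gamma'$ is a twist of the parity game with $(a'_1,a'_2,a'_3)=(\pm d,\pm\tilde b,\pm b)$. So $(a'_1,a'_2,a'_3)$ is a signed permutation of $(a_1,a_2,a_3)$.

\smallskip\noindent\emph{Step 4: $n=2$.} We reach the same conclusion as in Step 3. Both games are parity games, $a'_0=a_0$ by (\ref{low}), and $h=a_1\,e_2\otimes e_1+a_2\,e_1\otimes e_2+a_3\,e_3\otimes e_3$. For $\mu\in\R^2$ the matrix $\sum_i\mu_ih_i$ has singular values $|\mu\cdot a_j|$, $j=1,2,3$. By (\ref{hC}), the triple $(\mu\cdot a'_j)$ is a signed permutation of $(\mu\cdot a_j)$. The vectors $\mu$ for which a given signed permutation works form a subspace. As $\R^2$ is not a finite union of proper subspaces, one signed permutation works for all $\mu$.

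\smallskip\noindent\emph{Step 5: the signs in Steps 3 and 4.} If the number of sign changes is even, the two parity games have the same outcomes. If some $a_j$ with $j\ge1$ is zero, the number can be taken to be even. Suppose then that it is odd and that $a_1,a_2,a_3\ne0$. Choose $\mu$ with $\prod_{j=1}^3\mu\cdot a_j>0$. Then $\prod_{j=1}^3\mu\cdot a'_j<0$. Twists do not change the set of payoff vectors, so
\[
\max\,\mu\cdot u=\mu\cdot a_0+\sum_{j=1}^3|\mu\cdot a_j|>\max\,\mu\cdot u'.
\]
This contradicts (\ref{max}), because $w$ and $w'$ have the same range.

\medskip\noindent\textbf{Part 3.} We may assume $\gamma<\gamma'$, so that $c>0$ and $s'>0$. If $h=0$, then $\hat u(N)=0$, and $h'=0$ gives $\hat u'(S)=0$ for odd $S$ and for $S=N$. By (\ref{low}), $\hat u(S)=0$ for odd $S$ as well, and $\Gamma'$ is a flip of $\Gamma$. This is the required condition.

It remains to exclude $h\ne0$. In that case $\dim Q=\dim Q'\ge2$, so $s>0$. Hence $Q=Q'=\R^3$ and $c'_N>0$.

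In the direct case, view $\rho$ as a matrix with rows indexed by the first factor. Its singular values are $c_N$, $2^{n/2-1}s$ and $2^{n/2-1}s$. By (\ref{direct}) they are proportional to those of $\rho'$, so $s/c_N=s'/c'_N$. This ratio is $\sin\gamma$ for even $n$ and $\tan\gamma$ for odd $n$. Thus $\gamma=\gamma'$, a contradiction.

In the transposed case $P_k=\R^3$ for all $k$. Since $e_1\in P_1$, we have $\hat u(S)\ne0$ for some odd $S$ with $1\notin S$. So some player $j$ is marked, and by Lemma~\ref{rigid}(iii) both $A_j$ and $B_j$ map $e_3$ to $\pm e_3$. Contracting the two equations (\ref{transposed}) with $e_3$ in factor $j$ shows that all $A_k$ and $B_k$ do so. They therefore preserve $\Pi$, and
\[
s\,g=s'\lambda\,A^{-1}\big(\operatorname{Im}v_1^{\otimes n}\big),\qquad s'g'=s\lambda\,B\big(\operatorname{Im}v_1^{\otimes n}\big).
\]
The image of $\operatorname{Im}v_1^{\otimes n}$ under a tensor product of orthogonal maps of $\Pi$ is $\operatorname{Im}(\omega\bigotimes_kv_{\tau_k})$ for some signs $\tau_k$ and some $\omega$ with $|\omega|=1$. The coefficient of $e_1^{\otimes n}$ vanishes in $g$ and in $g'$, so $\omega=\pm1$ in both equations. Comparing the coefficients of $t_{\{1\}}$ gives $s\,\hat u(\{1\})=\pm s'\lambda$ and $s'\hat u'(\{1\})=\pm s\lambda$. Now (\ref{low}) with $S=\{1\}$ yields $(c')^2s/s'=c^2s'/s$. Thus $c's=cs'$ and $\gamma=\gamma'$, again a contradiction.
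\end{proof}

The classification lets us count the classical games behind one maximally entangled quantum game. Let $m(\Gamma)$ be the number of strong isomorphism classes of binary games $\Gamma'$ with $\Gamma'_{\pi/2}\cong\Gamma_{\pi/2}$.

\begin{proposition}\label{count}
The maximum of $m(\Gamma)$ over binary games with $n\ge2$ players is $2^{n-1}$ for odd $n$ and $3\cdot2^{n-1}$ for even $n$. For Lebesgue almost every $\Gamma$ we have $m(\Gamma)=6$ if $n=2$ and $m(\Gamma)=2^{n-1}$ if $n\ge3$. In the latter case the classes are represented by the games $u^T$ with $T$ even.
\end{proposition}
\begin{proof}
The profiles $x$ with $u(x)\ne u(-x)$ generate a subgroup of $\mathbb Z^n$. A twist depends only on the homomorphism $z\mapsto\ee^{\ii\pi\theta\cdot z}$ from this subgroup to $\{\pm1\}$, so $\Gamma$ has at most $2^n$ twists. If $u^-=0$, there is only one. Otherwise, adding $(1,0,\dots,0)$ to $\theta$ pairs each twist with a different one, which is its flip by $(-1,\dots,-1)$. So the twists fall into at most $2^{n-1}$ classes. This bounds $m(\Gamma)$ unless $\Gamma$ is a twist of a parity game.

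If $\Gamma$ is such a twist, it determines the four outcomes, because twists only permute the payoff vectors. By Proposition~\ref{main}, every $\Gamma'$ to be counted is isomorphic to a twist of a parity game with these outcomes. Flips change the signs of any two of $a_1,a_2,a_3$, and the twist $u^N$ exchanges $a_1$ and $a_2$. It is therefore enough to take twists of the three games obtained by permuting $a_1,a_2,a_3$ cyclically. Hence $m(\Gamma)\le3\cdot2^{n-1}$.

For the lower bounds, let the components of $\hat u(\emptyset)$ be distinct. An isomorphism between two games with this mean payoff vector has $\eta=\mathrm{id}$, so it preserves every length $|\hat u(S)|$. If these lengths are distinct for the odd sets $S$, then by (\ref{uT}) the $2^{n-1}$ games $u^T$ are pairwise non-isomorphic. If in addition $n\ge3$ and $\hat u(\{1,2\})\ne0$, then $\Gamma$ is not a twist of a parity game, so $m(\Gamma)=2^{n-1}$. Almost every game satisfies these conditions.

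Finally, take a parity game in which $a_0$ has distinct components and $|a_1|,|a_2|,|a_3|$ are distinct and positive. Apply the twists (\ref{uT}) to its three cyclic rearrangements. The function $S\mapsto|\hat u(S)|$ of a resulting game determines the rearrangement, through its value at $N$, and then it determines $T$. So $m(\Gamma)=3\cdot2^{n-1}$. For $n=2$ almost every game is of this kind.
\end{proof}

The last example concerns games outside the generic class.
\begin{example}\upshape
Let $n=4$ and $a\in\R^4\setminus\{0\}$. In the game $u(x)=a\,x_1$ player 1 alone decides the result, whereas in $u'(x)=a\,x_1x_2x_3x_4$ each player can reverse it. Here $u^+=0$ and $(u')^+\ne0$, so no twist of the first game is isomorphic to the second. But both are parity games with outcomes $a,a,-a,-a$, so their maximally entangled quantum games are isomorphic. Thus condition (b) is needed beyond two players.

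There are also twists other than (\ref{uT}). Suppose that $n=4$ and $u(x)=u(-x)$ whenever $x_1x_2x_3x_4=-1$. Then $\theta=(\frac14,\frac14,\frac14,\frac14)$ is allowed. It exchanges the payoff vectors at the two unanimous profiles and changes nothing else.
\end{example}

\section{Conclusions}
The result of \cite{fr} shows that the EWL scheme with $\SU$ strategies is well defined on isomorphism classes of binary games. We have determined which classes it identifies. For $\gamma<\pi/2$ it identifies none, so the quantum game retains the whole classical problem. For $\gamma=\pi/2$ the identifications are generated by twists and, for even $n$, by rearrangements of parity games. A typical maximally entangled game with $n\ge3$ players is then the quantization of $2^{n-1}$ different classical games. Such games may have different equilibria, as in Example~\ref{pd}. A statement about a maximally entangled quantum Prisoner's Dilemma is therefore equally a statement about each of its twists. Our classification does not cover proper subsets of $\SU$ or schemes with more than two classical strategies per player.

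\begin{thebibliography}{99}
\bibitem{ewl} Eisert J, Wilkens M and Lewenstein M 1999 Quantum games and quantum strategies {\it Phys. Rev. Lett.} {\bf 83} 3077
\bibitem{bh} Benjamin S C and Hayden P M 2001 Multiplayer quantum games {\it Phys. Rev.} A {\bf 64} 030301
\bibitem{fr} Fr\k{a}ckiewicz P 2017 Strong isomorphism in Eisert-Wilkens-Lewenstein type quantum games, arXiv:1701.05633
\bibitem{mw} Fr\k{a}ckiewicz P 2017 Strong isomorphism in Marinatto-Weber type quantum games, arXiv:1701.06100
\bibitem{three} Fr\k{a}ckiewicz P and Szopa M 2024 Permissible extensions of classical to quantum games combining three strategies, arXiv:2404.06196
\bibitem{four} Fr\k{a}ckiewicz P, Gorczyca-Goraj A and Szopa M 2024 Permissible four-strategy quantum extensions of classical games, arXiv:2405.07380
\bibitem{land} Landsburg S E 2011 Nash equilibria in quantum games, arXiv:1110.1351
\bibitem{bk} Bolonek-Laso\'n K and Kosi\'nski P 2015 On Nash equilibria in Eisert-Lewenstein-Wilkens game, arXiv:1509.01843
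\bibitem{abk} Ahmed A, Bleiler S and Khan F S 2008 Octonionization of three player, two strategy maximally entangled quantum games, arXiv:0808.1391
\bibitem{garcia} Gabarr\'o J, Garc\'ia A and Serna M 2011 The complexity of game isomorphism {\it Theor. Comput. Sci.} {\bf 412} 6675
\bibitem{lt} Li C-K and Tsing N-K 1990 Linear operators preserving unitarily invariant norms of matrices {\it Linear Multilinear Algebra} {\bf 26} 119
\bibitem{mm} Marcus M and Moyls B N 1959 Transformations on tensor product spaces {\it Pacific J. Math.} {\bf 9} 1215
\bibitem{sss} Sanyal R, Sottile F and Sturmfels B 2011 Orbitopes {\it Mathematika} {\bf 57} 275, arXiv:0911.5436
\bibitem{clw} Cenci C D, Lyons D W and Walck S N 2010 Local unitary group stabilizers and entanglement for multiqubit symmetric states, arXiv:1011.5229
\end{thebibliography}
\end{document}
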